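\documentclass[11pt]{amsart}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\CM}{\mathcal{C}^M}
\newcommand{\Lie}{\mathfrak{L}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ad}{\operatorname{ad}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\dd}{\,\mathrm{d}}

\title[Limit solutions without commutativity]{Limit solutions of noncommutative analytic systems with arbitrary continuous inputs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study limit solutions of $\dot x=f(t,x,u,v)+\sum_\alpha g_\alpha(x)\dot u_\alpha$ when the fields $g_\alpha$ do not commute and no bound is imposed on the variation, or on any $p$-variation, of $u$. We first characterize the notions of solution that arise by approximation. A rule assigning a continuous local flow to every driftless real analytic system is the limit of the classical flows, along a single sequence of absolutely continuous inputs, if and only if it obeys the chain rule. We then show that every continuous input is the uniform limit of a sequence along which the local flows of all systems with analytic $g_\alpha$ converge, for every locally Lipschitz drift and every ordinary control $v$. The limit depends on the sequence. With two or more inputs, this existence theorem holds in a regular Denjoy--Carleman class if and only if the class is quasianalytic.
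\end{abstract}

\maketitle

\section{Introduction}

Consider the Cauchy problem
\begin{align}
\label{E}\tag{E}&\dot x=f(t,x,u,v)+\sum_{\alpha=1}^m g_\alpha(x)\dot u_\alpha,\qquad t\in[a,b],\\
\label{IC}\tag{IC}&x(a)=\bar x,
\end{align}
with an ordinary control $v$ and an impulsive control $u$. If $u$ is not absolutely continuous, one may approximate it by inputs that are, and call a limit of the corresponding trajectories a \emph{limit solution}. Aronna and Rampazzo \cite{AR1} obtained existence, uniqueness and a representation of limit solutions for commuting fields $g_\alpha$. They closed their paper by asking for a noncommutative version that agrees with the earlier concepts of solution. We take up this question in the following setting:
\begin{itemize}
\item[(i)] the fields $g_\alpha$ are real analytic (quasianalytic suffices for existence), and nothing is assumed about their Lie brackets;
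\item[(ii)] the input $u$ is continuous, and nothing is assumed about its variation or its modulus of continuity.
\end{itemize}

For commuting fields, continuous inputs were treated by Doss \cite{Doss} and Sussmann \cite{Sus}; see \cite{BR91} for discontinuous ones. The definition of limit solution was carried over to the noncommutative case in \cite{AR2}, where existence is proved for inputs of bounded variation by means of the graph completions of \cite{BR88}. Inputs of locally bounded variation are discussed in \cite{MS}, while \cite{BR94} handles unbounded variation by passing to a quotient on which the fields commute. For continuous inputs, the strongest results known to us come from rough paths. If $u$ has finite $p$-variation for some $p<\infty$, the extension theorem of Lyons and Victoir \cite{LV} and Lyons' universal limit theorem \cite{Lyons,FV} provide one approximating sequence along which the solutions of all smooth systems converge. Both theorems need $p<\infty$.

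Two questions remain: which notions of solution can be obtained by approximation, and which inputs admit such a notion? We answer both for analytic systems and for notions of solution given by continuous local flows.

By Theorem \ref{TChar}, such a notion is a limit of the classical one, along a sequence of inputs independent of the system, exactly when it obeys the chain rule. So limit solutions include every concept of this kind, however it was constructed. By Theorem \ref{TExist}, \emph{every} continuous input admits one. By Theorem \ref{TSharp}, for $m\ge2$ quasianalyticity is exactly the smoothness needed for this, within the regular Denjoy--Carleman classes. As in \cite{LV}, the solution is not determined by $u$ alone. The drift and the ordinary control are included in Theorem \ref{TDrift}. Finally, Theorem \ref{TGlobal} shows that, under growth conditions, the commutative representation formula still defines a limit solution when the fields do not commute.

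The closest relatives of Theorem \ref{TChar} that we know are the classification of natural operators \cite{KMS} and the theorem that affine equivariant integrators are B-series \cite{MMMV}. These assume locality or smooth dependence on the vector field, and identify the terms of an expansion. Here only continuity of the flows is assumed, and the conclusion is convergence. Several of our tools are borrowed. Generating brackets by oscillations is due to Kurzweil and Jarn\'{\i}k \cite{KJ} and to Sussmann and Liu (see \cite{Liu}). The automatic holomorphy in Lemma \ref{LHol} imitates an argument of free function theory \cite{KV}. The existence proof combines approximation by conjugation, in the manner of Anosov and Katok \cite{AK}, with a form of Carleman's summation of quasianalytic Taylor series \cite{Car}.

Section \ref{SecLimit} contains the definitions and the statements, and Section \ref{SecProofs} the proofs.

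\medskip
\noindent\textbf{Notation and assumptions.}
The interval $[a,b]$ and the number $m$ are fixed. We write $AC$ for the absolutely continuous maps $[a,b]\to\R^m$; no constraint is put on their values. Set
\[
\Delta:=\{(s,t):a\le s\le t\le b\},\qquad \Delta_\delta:=\{(s,t)\in\Delta:t-s\le\delta\}.
\]
Norms are Euclidean. Vector fields also act as differential operators, $[X,Y]=XY-YX$, and $\exp(X)$ is the time-one map of $X$.

A \emph{system} is an $m$-tuple $g=(g_1,\dots,g_m)$ of smooth vector fields on an open set $\Omega\subset\R^n$, where $n$ and $\Omega$ may depend on $g$. The \emph{trivial system} is $\dot z=\dot u$ on $\R^m$. A \emph{morphism} from $g$ to a system $g'$ on $\Omega'$ is a real analytic map $\pi:\Omega\to\Omega'$ with $D\pi\,g_\alpha=g'_\alpha\circ\pi$ for all $\alpha$.

Let $e_1,\dots,e_m$ be noncommuting indeterminates. For a word $I=i_1\dots i_j$ of length $|I|=j$, put $e_I:=e_{i_1}\cdots e_{i_j}$ and $g_I:=g_{i_1}\cdots g_{i_j}$. For a polynomial $p=\sum p^Ie_I$, put $g_p:=\sum p^Ig_I$. If $p$ belongs to the free Lie algebra $\Lie$ generated by the $e_\alpha$, then $g_p$ is a vector field. We identify $\R^m$ with the degree-one part of $\Lie$.

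\medskip
\noindent\textbf{Hypothesis M} (regular weights)\textbf{:} $M_j=j!\,\mu_j$, where $1=\mu_0\le\mu_1$, $\mu_j^2\le\mu_{j-1}\mu_{j+1}$, and $\mu_{j+1}\le C^{j+1}\mu_j$ for some $C$.

\smallskip
A smooth function $\phi$ is of \emph{class $\CM$} if on each compact set there is $A$ such that $|\partial^\beta\phi|\le A^{|\beta|+1}M_{|\beta|}$ for all $\beta$. This class contains the analytic functions and is stable under products and differentiation. It is \emph{quasianalytic} if $\sum_jM_j/M_{j+1}=\infty$. The choice $M_j=j!$ gives the analytic class, which is quasianalytic.

\medskip
\noindent\textbf{Hypothesis F:} $V\subset\R^l$ is compact. The map $f:[a,b]\times\Omega\times\R^m\times V\to\R^n$ is measurable in $t$ and continuous in $(x,u,v)$. It is locally bounded and locally Lipschitz in $(x,u)$, uniformly in $(t,v)$.

\smallskip
Both hypotheses are in force throughout. Ordinary controls are measurable maps $v:[a,b]\to V$.

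\section{Universal limit solutions}\label{SecLimit}

We begin with $f=0$.

\begin{definition}[Local flow]
A \emph{local flow} on $\Omega$ is a continuous map $(s,t,x)\mapsto\Phi_{s,t}(x)\in\Omega$, defined on a relatively open subset of $\Delta\times\Omega$, such that $\Phi_{s,s}(x)=x$ for all $s,x$, and
\begin{equation}\label{flow}
\Phi_{s,t}(x)=\Phi_{r,t}(\Phi_{s,r}(x)),\qquad s\le r\le t,
\end{equation}
each side being defined whenever the other is. Local flows $\Phi^k$ \emph{converge} to $\Phi$ if, on each compact subset of the domain of $\Phi$, they are eventually defined and converge uniformly to $\Phi$.
\end{definition}

For each compact $K\subset\Omega$, the domain contains a set $\Delta_\delta\times K$. Hence a trajectory exists up to time $b$ unless it leaves every compact subset of $\Omega$. For $u\in AC$, the maximal Carath\'eodory solutions of $\dot x=\sum g_\alpha(x)\dot u_\alpha$ form a local flow, denoted by $\Phi^g[u]$.

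\begin{definition}[Solution rule]
A \emph{solution rule} of class $\CM$ assigns a local flow $\Phi^g$ to every system $g$ of class $\CM$. The rule is a \emph{universal limit} if there is one sequence $(u_k)\subset AC$ such that $\Phi^g[u_k]\to\Phi^g$ for all these systems. It \emph{obeys the chain rule} if morphisms send trajectories to trajectories: whenever $\pi$ is a morphism from $g$ to $g'$ and $\Phi^g_{s,t}(x)$ is defined, so is $\Phi^{g'}_{s,t}(\pi(x))$, and
\begin{equation}\label{chain}
\pi\big(\Phi^g_{s,t}(x)\big)=\Phi^{g'}_{s,t}(\pi(x)).
\end{equation}
\end{definition}

The Carath\'eodory solutions for a fixed input form a rule that obeys the chain rule. So do the solutions driven by a fixed weakly geometric rough path. The definition does not mention the input, which is recovered from the trivial system: for a universal limit, $u_k-u_k(a)$ converges uniformly.

\begin{theorem}[Characterization]\label{TChar}
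A solution rule for the real analytic systems is a universal limit if and only if it obeys the chain rule.
\end{theorem}

The theorem assumes no estimate in time, no differentiability in $x$, and no continuity with respect to $g$.

\begin{theorem}[Existence]\label{TExist}
Let $\CM$ be quasianalytic and let $u:[a,b]\to\R^m$ be continuous. There is a sequence $(u_k)\subset AC$, with $u_k(a)=u(a)$ and $u_k\to u$ uniformly, such that $\Phi^g[u_k]$ converges to a local flow $\Phi^g$ for every system $g$ of class $\CM$. If $\Omega=\R^n$ and $g$ satisfies the $\CM$ bounds with one constant on all of $\R^n$, then $\Phi^g$ is defined on all of $\Delta\times\R^n$.
\end{theorem}

\begin{theorem}[Necessity of quasianalyticity]\label{TSharp}
Let $m\ge2$ and suppose that $\CM$ is not quasianalytic. There are a continuous input $u$ and a system $g$ of class $\CM$ on $\R^3$, bounded together with each of its derivatives, such that
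\[
\sup_{a\le t\le\tau}\big|\Phi^g_{a,t}[u_k](0)\big|\to\infty
\]
for every $\tau\in\,]a,b]$ and every sequence $(u_k)\subset AC$ converging uniformly to $u$.
\end{theorem}

\begin{example}
On $[0,1/2]$ let $u(0)=0$ and
\[
u(t)=\frac1{\log(1/t)}\Big(\cos\frac1t,\ \sin\frac1t\Big).
\]
This input has infinite $p$-variation for every $p$, so it has no rough path lift. Moreover $\int_\eps^{1/2}(u_1\dot u_2-u_2\dot u_1)\dd t\to-\infty$ as $\eps\to0$. Thus the approximations $u(\max(t,\eps))$ fail already for the system $\dot x_1=\dot u_1$, $\dot x_2=\dot u_2$, $\dot x_3=x_1\dot u_2-x_2\dot u_1$. The sequence of Theorem \ref{TExist} contains small extra oscillations. They cancel this divergence and, at the same time, those of all other analytic systems.
\end{example}

Given a nondecreasing function $\omega\ge0$ with $\omega(0+)=0$, let $\mathcal U_\omega$ be the set of inputs satisfying $|u(t)-u(s)|\le\omega(t-s)$ on $\Delta$.

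\begin{theorem}[Continuous dependence]\label{TCont}
Let $\CM$ be quasianalytic and fix $\omega$. For $u\in\mathcal U_\omega$, the limits $\Phi^{g,u}$ of Theorem \ref{TExist} can be chosen so that, for every $g$ of class $\CM$:
\begin{itemize}
\item[(i)] $\Phi^{g,u}_{s,t}$ depends on $u$ only through its restriction to $[a,t]$;
\item[(ii)] if $u^{(i)}\to u$ uniformly within $\mathcal U_\omega$, then $\Phi^{g,u^{(i)}}\to\Phi^{g,u}$.
\end{itemize}
\end{theorem}

\begin{remark}
In general a selection satisfying (ii) cannot return the Carath\'eodory flow for every smooth input. Indeed, the inputs $k^{-1/2}(\cos kt,\sin kt)$ have the common modulus $\omega(h)=\sqrt{2h}$ and tend to zero, but the areas they sweep do not.
\end{remark}

The sequences above also serve for the full equation \eqref{E}.

\begin{theorem}[Ordinary controls]\label{TDrift}
Let the rule $\Phi$ of class $\CM$ be the universal limit along $(u_k)$, where $u_k\to u$ uniformly. For every $g$ of class $\CM$, every $f$ and every $v$, the Carath\'eodory flows of \eqref{E} with controls $(u_k,v)$ converge to a local flow. For $t-s$ small, its trajectories are given by $x(t)=\Phi^g_{s,t}(\xi(t))$, where
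\begin{equation}\label{xi}
\dot\xi=\big(D\Phi^g_{s,t}(\xi)\big)^{-1}f\big(t,\Phi^g_{s,t}(\xi),u(t),v(t)\big),\qquad\xi(s)=x(s).
\end{equation}
\end{theorem}

These solutions are local in time. Under growth conditions, a different choice of approximations gives solutions on all of $[a,b]$, even for discontinuous inputs. Following \cite{AR1}, an everywhere defined integrable map $x$ is a \emph{limit solution} of \eqref{E}--\eqref{IC} if for each $\tau\in[a,b]$ there are $u_k\in AC$, with Carath\'eodory solutions $x_k$, such that $(x_k,u_k)\to(x,u)$ both in $L^1$ and at the time $\tau$.

\begin{theorem}[Global limit solutions]\label{TGlobal}
Let $\CM$ be quasianalytic, and let $u$ be everywhere defined, bounded and measurable. Let $g$ be of class $\CM$ and globally Lipschitz on $\R^n$, and assume $|f|\le C(1+|x|+|u|)$. Put $\varphi_t:=\exp(g_{u(t)-u(a)})$. Then the equation
\begin{equation}\label{radial}
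\dot\xi=\big(D\varphi_t(\xi)\big)^{-1}f\big(t,\varphi_t(\xi),u(t),v(t)\big),\qquad\xi(a)=\bar x,
\end{equation}
has a solution on $[a,b]$, and $x(t):=\varphi_t(\xi(t))$ is a limit solution of \eqref{E}--\eqref{IC}. The approximating inputs depend only on $u$, $\tau$ and $M$. If $u$ is continuous, they can be chosen so that $(x_k,u_k)\to(x,u)$ uniformly.
\end{theorem}

For the last statement, let $G$ be the group of formal series $S=\sum S^Ie_I$ that are exponentials of Lie series. Let $G^N$ be its quotient obtained by discarding the terms of degree greater than $N$. The logarithm identifies $G^N$ with a Euclidean space.

\begin{theorem}[Representation]\label{TRep}
Let $\Phi$ be a solution rule for the analytic systems that obeys the chain rule. There is a map $S:\Delta\to G$, with continuous coefficients and $S_{s,t}=S_{s,r}S_{r,t}$, having the following property. For every analytic $g$ and every compact $K\subset\Omega$ there is $\delta>0$ such that
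\begin{equation}\label{CF}
\Phi^g_{s,t}(x)=\sum_{j=0}^\infty\Big(\sum_{|I|=j}S^I_{s,t}\;g_I\,\id\,(x)\Big),
\end{equation}
uniformly on $\Delta_\delta\times K$. In particular, $S$ determines $\Phi$.
\end{theorem}

Thus every continuous path has ``iterated integrals'' of all orders for which the Chen--Fliess series of every analytic system converges on short intervals. If the $g_\alpha$ commute, \eqref{CF} reduces to $\exp(g_{u(t)-u(s)})(x)$, and Theorem \ref{TDrift} gives back the solution of \cite{AR1}.

\section{Proofs of the results of Section \ref{SecLimit}}\label{SecProofs}

We start with two general lemmas. A property holds \emph{for short times} if each point of $\Omega$ has a compact neighbourhood $B$ such that the property holds on some set $\Delta_\delta\times B$.

\begin{lemma}\label{LFlow}
\emph{(a)} Let $\Phi,\Phi'$ be local flows and $\pi$ a continuous map such that $\pi\circ\Phi_{s,t}=\Phi'_{s,t}\circ\pi$ for short times. Then, wherever the left side is defined, so is the right side, and they are equal. In particular, local flows that agree for short times coincide.

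\emph{(b)} If, for short times, the local flows $\Phi^k$ are eventually defined and uniformly convergent, then they converge to a local flow.
\end{lemma}

\begin{proof}
(a) A trajectory on $[s,t]$ is compact. Cut it into finitely many arcs to which the hypothesis applies, and use \eqref{flow}.

(b) The short-time limit $\phi$ is continuous and $\phi_{s,s}=\id$. After reducing the numbers $\delta$, it takes values in $\Omega$. Let $D_0$ be the union of the sets $\{t-s<\delta\}\times\operatorname{int}B$. Let $D$ be the set of triples $(s,t,x)$ that admit a \emph{chain}, that is, times $s=t_0\le\dots\le t_q=t$ and points $x_0=x$, $x_{i+1}=\phi_{t_i,t_{i+1}}(x_i)$ with $(t_i,t_{i+1},x_i)\in D_0$. The set $D$ is open. Composing along chains, we see that $\Phi^k$ converges locally uniformly on $D$ to a continuous map $\Phi$.

Chains can be concatenated, so \eqref{flow} holds when its right side is defined. Conversely, let $(s,t,x)\in D$. Shortening its chain shows that $\gamma(r):=\Phi_{s,r}(x)$ is defined and continuous on $[s,t]$. By compactness, $(r,r',\gamma(r))\in D_0$ whenever $r'-r\ge0$ is small enough, and \eqref{flow} for $\Phi^k$ gives $\phi_{r,r'}(\gamma(r))=\gamma(r')$. Hence every fine partition of $[r,t]$ yields a chain from $\gamma(r)$ to $\gamma(t)$.
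\end{proof}

An \emph{extended input of type $(N,R)$} is a piecewise continuous map $P:[a,b]\to\Lie$ whose values have degree at most $N$ and norm at most $R$. Solutions of $\dot y=g_{P(t)}(y)$ are called \emph{$P$-trajectories}, and their local flow is denoted by $\Phi^g\langle P\rangle$.

For $A\ge1$, we say that $g$ is \emph{$A$-bounded along} a compact set $K$ if $n\le A$, the closed $1/A$-neighbourhood of $K$ lies in $\Omega$, and on this neighbourhood all components satisfy $|\partial^\beta g_{\alpha,i}|\le A^{|\beta|+1}M_{|\beta|}$. A system of class $\CM$ is $A$-bounded along a given compact subset of $\Omega$ for all large $A$. Constants may always depend on $m$, $M$ and $b-a$.

The next lemma is a uniform version of the approximation theorems in \cite{KJ,Liu}.

\begin{lemma}\label{LOsc}
\emph{(a)} Given an extended input $P$, $A\ge1$ and $\eps>0$, there is $u\in AC$, with prescribed $u(a)$, such that the following holds. If $y:[s,t]\to\Omega$ is a $P$-trajectory of a system $g$ that is $A$-bounded along $y$, then $\Phi^g_{s,r}[u](y(s))$ is defined and lies within $\eps$ of $y(r)$ for all $r\in[s,t]$.

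\emph{(b)} If $\Phi^g\langle P^k\rangle\to\Phi^g$ for all $g$ of class $\CM$, then $\Phi$ is a universal limit.
\end{lemma}

\begin{proof}
(a) Let $P$ have type $(N,R)$. Divide $[a,b]$ into equal intervals $[t_i,t_{i+1}]$ of length $h\le1$, and put $p_i:=\int_{t_i}^{t_{i+1}}P$, so that $|p_i|\le Rh$.

We use Chow's theorem in this form \cite[Section 7.5]{FV}: the elements of a bounded subset of $G^N$ are the series of iterated integrals, up to order $N$, of Lipschitz paths of uniformly bounded length. Multiplying the degree-$j$ part of $\exp p_i$ by $h^{-j/N}$ gives an element of a fixed bounded set. Hence $\exp p_i\in G^N$ is realized by a path of length $O(h^{1/N})$. Let $u$ run through a translate of this path on $[t_i,t_{i+1}]$.

Let $h$ be small and let $x$ be within $1/(2A)$ of $y([s,t])$. Since $\exp p_i=1+p_i+O(h^2)$, Taylor's formula gives, for $[t_i,t_{i+1}]\subset[s,t]$,
\begin{align*}
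\Phi^g_{t_i,t_{i+1}}[u](x)&=x+g_{p_i}(x)+O(h^{1+1/N}),\\
y(t_{i+1})&=y(t_i)+g_{p_i}(y(t_i))+O(h^2),
\end{align*}
with constants depending only on $N,R,A$. So the distance $d_i$ between the two trajectories at $t_i$ satisfies $d_{i+1}\le(1+Ch)d_i+Ch^{1+1/N}$ as long as $d_i\le1/(2A)$. Within any one interval, including those containing $s$ and $t$, both trajectories move by $O(h^{1/N})$. Their distance is therefore $O(h^{1/N})$ on $[s,t]$.

(b) Let $u_k$ be given by (a) for $P^k$, $A=k$ and $\eps=1/k$. When $(s,t,x)$ ranges over a compact subset of the domain of $\Phi^g$, the corresponding $P^k$-trajectories eventually stay in one compact subset of $\Omega$. Along this set $g$ is $k$-bounded for large $k$, so (a) applies.
\end{proof}

In the next two lemmas, $\Phi$ is a rule for the analytic systems that obeys the chain rule. If all the $g_\alpha$ vanish at $c$, the constant map with value $c$ is a morphism from $g$ to itself. Hence \emph{common zeros of the fields are fixed for all times}. Consequently \emph{analytic first integrals are conserved}, since they are morphisms into a system with zero fields. Holomorphic fields on open subsets of $\CC^n$ are regarded as real analytic fields in $\R^{2n}$.

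\begin{lemma}\label{LHol}
Let $g$ be holomorphic on an open set $O\subset\CC^n$, and let $K\subset O$ be compact. There is $\delta>0$ such that $\Phi^g_{s,t}$ is holomorphic in the interior of $K$ for all $(s,t)\in\Delta_\delta$.
\end{lemma}

\begin{proof}
On the set $\{(x,y,\zeta)\in O\times\CC^n\times\CC:x+\zeta y\in O\}$, consider the fields
\[
\Big(g_\alpha(x),\ \frac{g_\alpha(x+\zeta y)-g_\alpha(x)}{\zeta},\ 0\Big).
\]
They extend holomorphically across $\zeta=0$. The coordinate $\zeta$ is a first integral, and the maps $(x,y,\zeta)\mapsto x$ and $(x,y,\zeta)\mapsto x+\zeta y$ are morphisms to $g$. If $Y$ denotes the second component of the flow of this system, it follows that
\[
\Phi^g_{s,t}(x+\zeta y)-\Phi^g_{s,t}(x)=\zeta\,Y_{s,t}(x,y,\zeta).
\]
For small $\delta$, the map $Y$ is defined and continuous near $\Delta_\delta\times K\times\{|y|\le1\}\times\{0\}$. So the continuous map $\Phi^g_{s,t}$ has complex partial derivatives at each point of $K$.
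\end{proof}

For holomorphic $g$ on $O$, the flow of the system $(\lambda g(x),0)$ on $O\times\CC$ has the form $(x,\lambda)\mapsto(\Psi^\lambda_{s,t}(x),\lambda)$.

\begin{lemma}\label{LSig}
There is $S:\Delta\to G$, with continuous coefficients and $S_{s,t}=S_{s,r}S_{r,t}$, such that
\begin{equation}\label{Taylor}
\phi\big(\Psi^\lambda_{s,t}(x)\big)=\sum_{|I|\le N}\lambda^{|I|}S^I_{s,t}\,g_I\phi(x)+O(|\lambda|^{N+1})\qquad(\lambda\to0)
\end{equation}
for all holomorphic systems $g$ and functions $\phi$ on $O$, all $x\in O$, $(s,t)\in\Delta$ and $N\ge1$.
\end{lemma}

\begin{proof}
Consider on $G^N$ the left-invariant fields $\sigma\mapsto\sigma e_\alpha$. Left translations are morphisms. So the flow is globally defined and consists of right multiplications $\sigma\mapsto\sigma S^{(N)}_{s,t}$. The projections $G^{N+1}\to G^N$ are morphisms too, so the $S^{(N)}_{s,t}$ are the truncations of one element $S_{s,t}\in G$. Continuity and multiplicativity follow from the definition of local flow.

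To prove \eqref{Taylor}, we make the Taylor remainders into state variables. Fix $x,\phi,N$. Take variables $y\in O$, $\lambda\in\CC$, $\sigma\in G^N$ and $z_I\in\CC$ for $|I|\le N$. Define fields $Z_\alpha$ by
\[
Z_\alpha y=\lambda g_\alpha(y),\quad Z_\alpha\lambda=0,\quad Z_\alpha\sigma=\sigma e_\alpha,\quad
Z_\alpha z_I=\begin{cases}z_{\alpha I},&|I|<N,\\ g_{\alpha I}\phi(y),&|I|=N.\end{cases}
\]
For $|I|\le N$ set
\[
E_I:=g_I\phi(y)-\sum_{|J|\le N-|I|}\lambda^{|J|}\sigma^J g_{JI}\phi(x)-\lambda^{N+1-|I|}z_I .
\]
Since $Z_\alpha\sigma^{J\beta}=\delta_{\alpha\beta}\sigma^J$, we get $Z_\alpha E_I=\lambda E_{\alpha I}$ for $|I|<N$ and $Z_\alpha E_I=0$ for $|I|=N$. Thus $(E,\lambda)$ is a morphism into a system whose fields vanish where $E=0$. At the point $q_\lambda:=(x,\lambda,1,0)$ we have $E=0$. Therefore $E$ vanishes along the trajectory that starts from $q_\lambda$ at time $s$.

Next, send $\sigma\in G^{N+1}$ to the point with $y=x$, $\lambda=0$, third component the truncation of $\sigma$, and
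\[
z_I=\sum_{|J|=N+1-|I|}\sigma^Jg_{JI}\phi(x).
\]
The same differentiation rule shows that this map is a morphism, and it sends $1$ to $q_0$. So the trajectory from $q_0$ exists on $[s,t]$. By openness and continuity, the trajectory from $q_\lambda$ exists on $[s,t]$ for small $\lambda$, and its endpoint stays bounded as $\lambda\to0$. The projections onto $(y,\lambda)$ and onto $\sigma$ are morphisms, so at this endpoint $y=\Psi^\lambda_{s,t}(x)$ and $\sigma=S^{(N)}_{s,t}$. The identity $E_\emptyset=0$ is now \eqref{Taylor}.
\end{proof}

One might try to build approximations from $\log S_{s,t}$. However, this series may diverge when evaluated on analytic fields, even for classical inputs \cite{BLM}. We differentiate with respect to $\lambda$ instead. Algebraically, this amounts to applying the Dynkin operator (see \cite{Reu}).

\begin{proof}[Proofs of Theorems \ref{TChar} and \ref{TRep}]
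Classical flows satisfy \eqref{chain}. So a universal limit satisfies it for short times, and obeys the chain rule by Lemma \ref{LFlow}(a). Conversely, let $\Phi$ obey the chain rule.

\emph{Step 1: the extended inputs.} Let $S_j$ be the degree-$j$ part of $S_{s,t}$, and put $S(\lambda):=\sum\lambda^jS_j$. Define $\ell_j=\ell_j(s,t)$ by $S(\lambda)^{-1}S'(\lambda)=\sum_{j\ge1}\lambda^{j-1}\ell_j$, that is,
\begin{equation}\label{Dynkin}
jS_j=\sum_{i=1}^jS_{j-i}\,\ell_i .
\end{equation}
For real $\lambda$, the truncations of $S(\lambda)$ are curves in the groups $G^N$. Hence $\ell_j\in\Lie$, and it is homogeneous of degree $j$. Given $k$, let $h:=(b-a)/k$, $t_i:=a+ih$, and
\[
P^k(t):=\frac1h\sum_{j=1}^{k^2}\Big(\frac{t-t_i}h\Big)^{j-1}\ell_j(t_i,t_{i+1}),\qquad t\in[t_i,t_{i+1}[\,.
\]
These extended inputs do not depend on the system. By Lemmas \ref{LFlow} and \ref{LOsc}(b), it suffices to prove that $\Phi^g\langle P^k\rangle\to\Phi^g$ for short times, for each analytic $g$.

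\emph{Step 2: complexification.} Fix $g$ and $x_0\in\Omega$. Extend $g$ holomorphically to an open ball $O\subset\CC^n$ of centre $x_0$ and radius $6\rho$, with $O\cap\R^n\subset\Omega$. Let $B_i$ be the closed concentric ball of radius $i\rho$. The quantity
\[
\eta(\delta):=\sup\big\{|\Psi^\lambda_{s,t}(x)-x|:(s,t)\in\Delta_\delta,\ x\in B_5,\ |\lambda|\le4\big\}
\]
is defined for small $\delta$ and tends to $0$ with $\delta$. Fix $\delta$ so small that $\eta(\delta)\le\rho/4$ and that, for $(s,t)\in\Delta_\delta$:
\begin{itemize}
\item $\Psi^\lambda_{s,t}(x)$ is holomorphic in the interior of $B_5\times\{|\lambda|\le4\}$;
\item $\Psi^1_{s,t}=\Phi^g_{s,t}$ on $B_5\cap\R^n$.
\end{itemize}
The first property comes from Lemma \ref{LHol}. For the second, note that the restriction of $g$ to $O\cap\R^n$ has the morphisms $x\mapsto x$ into $g$ and $x\mapsto(x,1)$ into $(\lambda g,0)$.

By Lemma \ref{LSig}, the series \eqref{CF} is the Taylor series of $\lambda\mapsto\Psi^\lambda_{s,t}(x)$ evaluated at $\lambda=1$. By Cauchy's estimates, its term of index $j\ge1$ is at most $\rho\,3^{-j}$ on $B_4$. Covering $K$ by finitely many such balls and using Lemma \ref{LFlow}(a), we obtain Theorem \ref{TRep}.

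\emph{Step 3: the series $\sum\ell_j$ converges on $g$.} Let $(s,t)\in\Delta_\delta$ and write $\eta=\eta(t-s)$. For $x\in B_4$ and $|\lambda|\le3$, Cauchy's estimates give $|D_x\Psi^\lambda-\mathrm{Id}|\le1/4$ and $|\partial_\lambda\Psi^\lambda|\le\eta$. By the contraction principle, for $y\in B_3$ the equation $\Psi^\lambda(x)=y$ has a unique solution $x\in B_4$, which is holomorphic in $(\lambda,y)$. Put
\[
W_{s,t}(\lambda,y):=\partial_\lambda\Psi^\lambda(x)=\sum_{j\ge1}\lambda^{j-1}W_j(y).
\]
Then $|W_{s,t}|\le\eta$ and $|W_j|\le3^{1-j}\eta$ on $B_3$.

We claim that $W_j=g_{\ell_j}$. Suppose this holds for all smaller indices, and let $\phi$ be a coordinate function. For $x$ in the interior of $B_3$ and $\lambda$ small,
\[
\partial_\lambda\,\phi(\Psi^\lambda(x))=\sum_{i\ge1}\lambda^{i-1}(W_i\phi)(\Psi^\lambda(x)).
\]
Apply \eqref{Taylor} to $\phi$ and to the functions $g_{\ell_i}\phi$ with $i<j$. Comparing the coefficients of $\lambda^{j-1}$ gives
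\[
j\,g_{S_j}\phi=\sum_{i<j}g_{S_{j-i}}g_{\ell_i}\phi+W_j\phi .
\]
By \eqref{Dynkin}, $W_j\phi=g_{\ell_j}\phi$, which proves the claim.

\emph{Step 4: convergence.} Let $h\le\delta$, and put
\[
X^k(t,y):=\frac1hW_{t_i,t_{i+1}}\Big(\frac{t-t_i}h,y\Big),\qquad t\in[t_i,t_{i+1}[\,.
\]
By Step 3 this field is real at real points. On $B_2$ it satisfies
\[
|X^k|\le\frac{\eta(h)}h,\qquad|D_yX^k|\le\frac1h,\qquad|X^k-g_{P^k}|\le\frac\rho h\,3^{-k^2}.
\]
Its trajectory from a real point $x\in B_2$ at time $t_i$ is $\Psi^{(t-t_i)/h}_{t_i,t_{i+1}}(x)$, which reaches $\Phi^g_{t_i,t_{i+1}}(x)$ at time $t_{i+1}$.

Now let $(s,t)\in\Delta_\delta$ and let $x\in B_1$ be real. The $X^k$-trajectory from $(s,x)$ moves by at most $\eta(h)$ within each interval of the partition. If it is at $x'$ at the first node $s'\ge s$, then it is at $\Phi^g_{s',t_i}(x')$ at the later nodes $t_i\le t$. So it stays within $3\rho/4$ of $x$. By uniform continuity of $\Phi^g$, its value at $t$ tends to $\Phi^g_{s,t}(x)$, uniformly in $(s,t,x)$. By Gronwall's inequality, for large $k$ the $P^k$-trajectory from $(s,x)$ differs from it by at most $\rho\,k\,e^k3^{-k^2}$. This tends to zero, and Theorem \ref{TChar} follows.
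\end{proof}

We turn to existence. We use the Denjoy--Carleman theorem \cite[Section 1.3]{Hor} in this form: if $(L_j)$ is positive and log-convex with $\sum L_j/L_{j+1}=\infty$, then a smooth function on $[0,1]$ that satisfies $|\theta^{(j)}|\le L_j$ and $\theta^{(j)}(0)=0$ for all $j$ vanishes identically.

\begin{lemma}\label{LSum}
Let $(L_j)$ be as above and $\eps>0$. There are real numbers $c_0=1,c_1,\dots,c_q$ such that
\[
\Big|\int_0^1\theta-\sum_{j=0}^qc_j\theta^{(j)}(0)\Big|\le\eps
\]
for every smooth $\theta:[0,1]\to\R$ with $|\theta^{(j)}|\le L_j$ for all $j$.
\end{lemma}

\begin{proof}
These functions form a compact subset $Q$ of $C^\infty([0,1])$. By compactness and the Denjoy--Carleman theorem, there is $q$ such that $|\int\theta|\le\eps/2$ whenever $\theta\in Q$ and $\theta^{(j)}(0)=0$ for $j\le q$. In the normed space with unit ball $Q$, restrict the integral to the subspace defined by these $q+1$ equations. By the Hahn--Banach theorem, the restriction extends to a functional of norm at most $\eps/2$. This functional differs from the integral by a combination $\sum_{j\le q}c_j\theta^{(j)}(0)$. Taking $\theta\equiv L_0$ gives $|1-c_0|L_0\le\eps/2$, so we may replace $c_0$ by $1$.
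\end{proof}

The next lemma shows that the image of a $P$-trajectory under the maps $\exp(g_{w(t)})$ is again, to any prescribed accuracy, the trajectory of an extended input.

\begin{lemma}\label{LConj}
Let $\CM$ be quasianalytic. Given $N,R,A$ and $\eps>0$, there are numbers $c_0=1,c_1,\dots,c_q$ with the following property. Let $P$ have type $(N,R)$, let $w\in C^1([a,b];\R^m)$ satisfy $|w|,|\dot w|\le R$, and put
\begin{equation}\label{Pprime}
P':=P+\sum_{j=0}^qc_j(-\ad w)^j\big(\dot w-[w,P]\big).
\end{equation}
Let $y:[s,t]\to\Omega$ be a $P$-trajectory of $g$. Assume that the points $\exp(\lambda g_{w(r)})(y(r))$, for $\lambda\in[0,1]$ and $r\in[s,t]$, are defined and form a set $K$ along which $g$ is $A$-bounded. Then, with $z(r):=\exp(g_{w(r)})(y(r))$, the $P'$-trajectory from $(s,z(s))$ exists on $[s,t]$ and
\[
\big|\Phi^g_{s,r}\langle P'\rangle(z(s))-z(r)\big|\le\eps,\qquad r\in[s,t].
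\]
\end{lemma}

\begin{proof}
The constants $\rho,\Lambda,C$ below depend only on $N,R,A$. For fixed $r$, write $X=g_{w(r)}$, $Y=g_{P(r)}$ and $Z=g_{\dot w(r)}-[X,Y]$. By Gronwall's inequality there is $\rho>0$ such that, if $|x-z(r)|\le\rho$, the points $\exp(-\lambda X)(x)$ with $\lambda\in[0,1]$ stay within $1/(2A)$ of $K$. For such $x$ define
\[
\theta(\lambda):=\big(\exp(\lambda X)_*Z\big)(x),\qquad\Xi(r,x):=Y(x)+\int_0^1\theta(\lambda)\dd\lambda .
\]
The field $\Xi(r,\cdot)$ is Lipschitz on this ball, with some constant $\Lambda$. For any field $U$ one has $\frac{d}{d\lambda}\exp(\lambda X)_*U=-\exp(\lambda X)_*[X,U]$. Hence
\[
\Xi=\exp(X)_*Y+\int_0^1\exp(\lambda X)_*g_{\dot w(r)}\dd\lambda ,
\]
and the variation of constants formula shows that $\dot z=\Xi(r,z)$. Moreover
\begin{equation}\label{theta}
\theta^{(j)}(\lambda)=\big(\exp(\lambda X)_*(-\ad X)^jZ\big)(x).
\end{equation}

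We now bound these derivatives. Each component of a nested bracket $[g_{\alpha_j},[\dots,[g_{\alpha_1},g_{\alpha_0}]]]$ is a signed sum of monomials. Each monomial is a product of $j+1$ derivatives of components of $g$, of orders $d_0,\dots,d_j$ with $\sum d_i=j$. Give it the weight $\prod d_i!$. One more bracket multiplies the total weight by at most $n\sum(d_i+1)+n=2n(j+1)$. So the total weight is at most $(2n)^jj!$. Log-convexity gives $\prod\mu_{d_i}\le\mu_j$. Therefore the component is bounded by $(2n)^jA^{2j+1}M_j$ on the $1/A$-neighbourhood of $K$.

The field $Z$ is a combination of nested brackets of length at most $N+1$, with coefficients bounded in terms of $N$ and $R$. By \eqref{theta}, it follows that
\[
|\theta^{(j)}|\le L_j:=C^{j+1}M_{j+N}.
\]
This sequence is log-convex and $\sum L_j/L_{j+1}=\infty$. Take the $c_j$ from Lemma \ref{LSum} with tolerance $\eps'/A$, and apply that lemma to each component of $\theta$. Using \eqref{theta} at $\lambda=0$, we get $|\Xi(r,x)-g_{P'(r)}(x)|\le\eps'$ for $|x-z(r)|\le\rho$.

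As long as the $P'$-trajectory stays within $\rho$ of $z$, Gronwall's inequality bounds its distance from $z$ by $\eps'(b-a)e^{\Lambda(b-a)}$. Here $\Lambda$ is the Lipschitz constant of $\Xi$, so it does not depend on $\eps'$. Choose $\eps'$ to make this bound smaller than $\min(\rho,\eps)$.
\end{proof}

\begin{proof}[Proofs of Theorems \ref{TExist} and \ref{TCont}]
Every continuous input lies in some $\mathcal U_\omega$, so fix $\omega$ and let $u\in\mathcal U_\omega$.

\emph{Step 1: the extended inputs.} For $j\ge1$ choose $h_j>0$ with $\omega(h_j)\le2^{-j-1}$. Extend $u$ by the value $u(a)$ to the left of $a$, and put
\[
u^j(t):=\frac1{h_j}\int_{t-h_j}^tu,\qquad w_j:=u^{j+1}-u^j .
\]
These maps are of class $C^1$, and $|u^j-u|\le2^{-j-1}$, $|\dot u^j|\le1/h_j$, $|w_j|\le2^{-j}$.

Let $P^1:=\dot u^1$. Suppose $P^j$ has been defined and has a type $(N_j,R_j)$ independent of $u$. Enlarge $R_j$ so that it also bounds $|w_j|$ and $|\dot w_j|$ for all $u\in\mathcal U_\omega$. Define $P^{j+1}$ by \eqref{Pprime}, with $P=P^j$, $w=w_j$, and the coefficients that Lemma \ref{LConj} provides for $N_j$, $R_j$, $A=j$ and $\eps=2^{-j}$.

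Since $c_0=1$, the degree-one part of $P^j$ is $\dot u^j$. Also, $P^j(t)$ is a polynomial function of $\dot u^1(t)$ and of the $w_i(t),\dot w_i(t)$ with $i<j$, whose coefficients do not depend on $u$. So the induction can continue, $P^j$ depends continuously on $u$ in the uniform norm, and $P^j(t)$ depends only on $u|_{[a,t]}$.

\emph{Step 2: convergence from moving initial points.} Fix $g$ and $x_0\in\Omega$. Let $B_i\subset\R^n$ be the closed ball of centre $x_0$ and radius $i\rho$, where $B_5\subset\Omega$. Let $C$ be such that $|g_p|+|Dg_p|\le C|p|$ on $B_5$ for $p\in\R^m$. Choose $j_0$ so that $g$ is $j_0$-bounded along $B_4$ and
\[
\sum_{j\ge j_0}(C+1)2^{-j}\le\rho .
\]
Then choose $\delta$ so that $P^{j_0}$-trajectories starting in $B_2$ stay in $B_3$ for a time $\delta$. Neither $j_0$ nor $\delta$ depends on $u$. For $j\ge j_0$, $(s,t)\in\Delta_\delta$ and $x\in B_2$, put
\begin{gather*}
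H^j_s:=\exp(g_{w_{j-1}(s)})\circ\dots\circ\exp(g_{w_{j_0}(s)}),\qquad H_s^{j_0}:=\id,\\
y^j(s,t,x):=\Phi^g_{s,t}\langle P^j\rangle\big(H^j_s(x)\big).
\end{gather*}
We claim that all the $y^j$ are defined and that
\begin{equation}\label{Cauchy}
|y^{j+1}-y^j|\le(C+1)2^{-j}.
\end{equation}
If this holds for the indices below $j$, then $|y^j-x_0|\le4\rho-(C+1)2^{-j}$. So the arcs $\exp(\lambda g_{w_j(t)})(y^j)$, $\lambda\in[0,1]$, have length at most $C2^{-j}$ and stay in $B_4$. Lemma \ref{LConj} shows that $y^{j+1}$ is defined and lies within $2^{-j}$ of $\exp(g_{w_j(t)})(y^j)$. This proves \eqref{Cauchy}. Hence $y^j$ converges uniformly to a continuous map $y^\infty$.

\emph{Step 3: convergence of the flows.} The inverse of $H^j_s$ is
\[
\Gamma^j_s:=\exp(-g_{w_{j_0}(s)})\circ\dots\circ\exp(-g_{w_{j-1}(s)}).
\]
On $B_2$ it moves points by at most $\rho$ and has Lipschitz constant at most $e^\rho$. Since $\Gamma^{j+1}_s=\Gamma^j_s\circ\exp(-g_{w_j(s)})$, we get $|\Gamma^{j+1}_s-\Gamma^j_s|\le e^\rho C2^{-j}$ on $B_1$. So $\Gamma^j_s$ converges uniformly to a map $\Gamma^\infty_s:B_1\to B_2$, and
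\begin{equation}\label{limit}
\Phi^g_{s,t}\langle P^j\rangle(x)=y^j\big(s,t,\Gamma^j_s(x)\big)\longrightarrow y^\infty\big(s,t,\Gamma^\infty_s(x)\big)
\end{equation}
uniformly on $\Delta_\delta\times B_1$. By Lemma \ref{LFlow}(b), $\Phi^g\langle P^j\rangle$ converges to a local flow $\Phi^{g,u}$.

By Lemma \ref{LOsc}, this rule is the universal limit along a sequence $(u_k)$ with $u_k(a)=u(a)$. For the trivial system, $\Phi_{s,t}\langle P^j\rangle$ is the translation by $u^j(t)-u^j(s)$. Hence $u_k\to u$ uniformly. If the $\CM$ bounds hold on all of $\R^n$, we may take $\rho=1$ and $C,j_0,\delta$ independent of $x_0$, so the flow is global. This proves Theorem \ref{TExist}.

Assertion (i) of Theorem \ref{TCont} follows from Step 1. The maps $y^j$ and $\Gamma^j$ are jointly continuous in $u$ and in their other arguments, and they converge uniformly with respect to $u\in\mathcal U_\omega$. So the limit in \eqref{limit} is jointly continuous. This gives (ii) for short times, and Lemma \ref{LFlow} gives it in full.
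\end{proof}

\begin{proof}[Proof of Theorem \ref{TSharp}]
We repeat, at infinitely many scales, the monodromy of locally commuting fields pointed out in \cite[Remark 1.1]{AR1}.

For any summable sequence $a_0\ge a_1\ge\dots>0$ there is a smooth $\psi\ge0$ of integral one, supported in $[0,\sum a_i]$, with $|\psi^{(i)}|\le2^i/(a_0\cdots a_i)$ \cite[Theorem 1.3.5]{Hor}. Take $a_0=\eta$ and $a_i=\min(\eta,2M_{i-1}/M_i)$. Then $|\psi^{(i)}|\le C_\eta M_i$, and $\sum a_i\to0$ as $\eta\to0$. So for each $j\ge1$ there is a nonzero $\psi_j\ge0$, supported in the interior of $T_j:=[2^{-j},2^{1-j}]$, with $|\psi_j^{(i)}|\le M_i$ for all $i$. Put $\psi:=\sum2^{-j}\psi_j$ and $\chi(x):=\int_0^x\psi$, and define
\[
g_1:=\frac{\partial}{\partial x_1},\qquad g_2:=\frac{\partial}{\partial x_2}+\chi(x_1)\psi(x_2)\frac{\partial}{\partial x_3},\qquad g_\alpha:=0\quad(\alpha>2).
\]
This system has the required regularity. Increments of $x_3$ are integrals of the form $\vartheta:=\chi(x_1)\psi(x_2)\,\mathrm{d}x_2$ along the curve $(x_1,x_2)$. The differential $\mathrm{d}\vartheta=\psi(x_1)\psi(x_2)\,\mathrm{d}x_1\wedge\mathrm{d}x_2$ vanishes near the boundary of each square $Q_j:=T_j\times T_j$, while $\int_{\partial Q_j}\vartheta>0$.

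Let $\tau_j:=a+2^{-j}(b-a)$. On $[\tau_j,\tau_{j-1}]$, let $(u_1,u_2)$ travel along $\partial Q_j$ from the lower left to the upper right corner, with enough extra counterclockwise turns to make the integral of $\vartheta$ at least $1$. Set $u(a)=0$ and let the other components vanish. Then $u$ is continuous.

Let $u_k\to u$ uniformly, and let $x_k$ be the trajectories from the origin. Their first two components converge uniformly to those of $u$. For $i<j$, the form $\vartheta$ is closed near the compact set $u([\tau_j,\tau_i])$. Applying Stokes' theorem to the linear homotopy between the two plane curves gives
\[
x_{k,3}(\tau_i)-x_{k,3}(\tau_j)\longrightarrow\int_{u|[\tau_j,\tau_i]}\vartheta\ \ge\ j-i .
\]
Fix $i$ with $\tau_i\le\tau$. Since $j$ is arbitrary, the theorem follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{TDrift}]
Write $\Phi^k:=\Phi^g[u_k]$. The tangent system $(g_\alpha(x),Dg_\alpha(x)y)$ is of class $\CM$, and its classical flow is $(\Phi^k(x),D\Phi^k(x)y)$. Apply the hypothesis to this system and to its own tangent system. Given a closed ball $B\subset\Omega$, we find $\delta$ such that $\Phi^k\to\Phi^g$ uniformly on $\Delta_\delta\times B$, together with the $x$-derivatives up to order two. Reducing $\delta$, we may assume $|D\Phi^k-\mathrm{Id}|\le1/2$ there for large $k$. The fields
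\[
F^k_s(t,\xi):=\big(D\Phi^k_{s,t}(\xi)\big)^{-1}f\big(t,\Phi^k_{s,t}(\xi),u_k(t),v(t)\big)
\]
are then uniformly bounded and uniformly Lipschitz in $\xi\in B$. They converge uniformly to the right side of \eqref{xi}.

Let $\xi_k$ solve $\dot\xi_k=F_s^k(t,\xi_k)$ with $\xi_k(s)=x$, where $x$ lies in a smaller concentric ball. After another reduction of $\delta$, Gronwall's inequality gives $\xi_k\to\xi$, uniformly in $(s,t,x)$. The Carath\'eodory solution of \eqref{E} from $(s,x)$ is $\Phi^k_{s,t}(\xi_k(t))$. So these solutions converge for short times, and Lemma \ref{LFlow}(b) concludes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{TGlobal}]
The right side $F(t,\xi)$ of \eqref{radial} is locally Lipschitz in $\xi$, uniformly in $t$. It has linear growth because $u$ and $Dg$ are bounded. So $\xi$ exists on $[a,b]$.

Fix $\tau$. Choose uniformly bounded $C^1$ maps $\tilde u_k$, with $\tilde u_k(a)=u(a)$, that converge to $u$ in $L^1$ and at $\tau$. If $u$ is continuous, choose them to converge uniformly. Apply Lemma \ref{LConj} with $P=0$ and $w=\tilde u_k-u(a)$, and then Lemma \ref{LOsc}(a) to $P'$, both with $A=k$ and $\eps=1/k$. We obtain $u_k\in AC$, with $u_k(a)=u(a)$, such that
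\[
\Phi^g_{a,t}[u_k](x)-\exp(g_{\tilde u_k(t)-u(a)})(x)\longrightarrow0,
\]
uniformly for $t\in[a,b]$ and $x$ in compact sets. This holds for every system of class $\CM$ whose fields $g_p$, $p\in\R^m$, are complete, because all the curves involved then stay in a fixed compact set.

For the trivial system it gives $u_k-\tilde u_k\to0$ uniformly. For the given $g$ and its tangent system it gives convergence together with the first $x$-derivatives. With $F^k_a$ as in the previous proof, it follows that
\[
\int_a^b\sup_{|\xi|\le r}|F^k_a(t,\xi)-F(t,\xi)|\dd t\longrightarrow0\qquad\text{for every }r .
\]
By Gronwall's inequality, $\xi_k\to\xi$ uniformly on $[a,b]$. Hence the solutions $x_k(t)=\Phi^g_{a,t}[u_k](\xi_k(t))$ are uniformly bounded and converge to $x$ in $L^1$ and at $\tau$. They converge uniformly if $\tilde u_k$ does.
\end{proof}

\section{Concluding remarks}

For real analytic fields, the extension by density used in \cite{AR1} needs neither commutativity nor a bound on the roughness of a continuous input. It yields a solution rule for every such input, and the rules it yields are exactly those that obey the chain rule. What is lost with commutativity is uniqueness: the input has to be supplemented by the series $S$ of Theorem \ref{TRep}.

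Our proof of Theorem \ref{TChar} relies on complexification. We do not know whether a rule that is defined on all $C^\infty$ systems, and satisfies \eqref{chain} for all smooth maps relating the fields, must be a universal limit in that class. Theorem \ref{TSharp} shows only that some continuous inputs admit no such limit. We have also not treated constraints on the values of $u$, or the characterization problem for flows that jump in time.

\end{document}
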